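# How Nonlinear Dynamics Slow Down Kernel Monte Carlo Prediction: The Exact Worst-Case Exponent for the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

**Keywords:** state-space models, kernel herding, resampling, lower bounds, entire functions

## Abstract

The Kernel Monte Carlo Filter resamples by kernel herding and then moves the particles with the transition model. Kanagawa, Nishiyama, Gretton and Fukumizu showed that these steps preserve convergence rates up to $n^{-1/2}$ if a function $\theta$, built from the transition, lies in a tensor product RKHS. They asked how this assumption can be relaxed. We answer the question for a Gaussian kernel of fixed bandwidth and posteriors on a cube.

Let $\rho$ be the order of $\theta$ as an entire function, with $\rho=\infty$ if $\theta$ has no entire extension. For every non-deterministic transition whose kernel mean is $C^3$ in the state, the convergence exponent, in the worst case over posteriors, is exactly $1/\max(2,\rho)$. The lower bound concerns the points that herding actually selects. It holds when herding receives the exact posterior kernel mean, and also when it receives an i.i.d. posterior sample.

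For additive Gaussian noise and a polynomial drift of degree $r\ge2$, the worst-case error is $n^{-1/(2r)+o(1)}$. For any non-polynomial $C^3$ drift, no polynomial rate holds uniformly over posteriors. Multinomial resampling of the same sample has error $O(n^{-1/2})$ in all these cases.

## 1 Introduction

A filter for a state-space model repeatedly turns an approximation of the current posterior $P$ into an approximation of the law $Q$ of the next state. Particle methods do this by resampling a particle cloud and passing each particle through the transition model.

The Kernel Monte Carlo Filter of Kanagawa, Nishiyama, Gretton and Fukumizu (2016), cited below as KNGF, represents distributions by kernel means in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. It resamples by kernel herding. The analysis in KNGF rests on the function
$$\theta(x,y)=\iint k(x',y')\,p(dx'|x)\,p(dy'|y),$$
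where $p(\cdot|x)$ is the transition model. By their Corollary 2, if $\theta\in\mathcal H\otimes\mathcal H$, then an input error $O_p(n^{-b})$ becomes a prediction error $O_p(n^{-\min(b,1/2)})$. Their footnote 4 reads the assumption as smoothness of the transition and leaves its relaxation open.

For the Gaussian kernel, which KNGF use on the state space in their experiments, the assumption excludes every nonlinear drift with additive Gaussian noise. One might hope that this only limits the proof, since herding could produce particles that are much better than their RKHS error suggests. We show that in the worst case it does not.

**The exact exponent.** Fix the bandwidth, let $P$ range over the distributions on a cube, and assume that the kernel mean of $p(\cdot|x)$ is continuous in $x$. The rate is governed by the order $\rho$ of $\theta$ as an entire function.

- An input error $\epsilon\ge n^{-1/2}$ gives a prediction error $O(\epsilon^\lambda)$ for every $\lambda<\min(1,2/\rho)$, under the bounded density ratio condition of KNGF on the candidates (Section 5.1).
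- If $\rho>2$, no procedure obtains a larger power from a bound on the RKHS error alone (Section 5.2).
- If $\rho>2$ and the transition is $C^3$, herding creates the full loss by itself. Even with a perfect input, its worst-case exponent is $1/\rho$ (Section 5.3). This is the main result.
- For additive Gaussian noise, $\rho$ is twice the degree of the drift, and is infinite if the drift is not a polynomial (Section 5.4).

Section 2 discusses earlier work, and Sections 3 and 4 fix the setting. The results are in Section 5 and the proofs in the appendices.

## 2 Related work

Kernel herding is due to Chen et al. (2010). Bach et al. (2012) identified it as a Frank–Wolfe method. Upper bounds for finite candidate sets appear in KNGF, Lacoste-Julien et al. (2015) and Pronzato (2021). Lacoste-Julien et al. also carry quadrature rates through a filter, again under a tensor product RKHS assumption on the model.

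Kanagawa, Sriperumbudur and Fukumizu (2016, 2020) bound quadrature errors for integrands outside the RKHS, in particular for Sobolev kernels. Simon-Gabriel et al. (2016) study push-forwards of kernel mean estimates. They prove consistency for continuous maps and polynomial upper bounds for Matérn kernels, and they propose extending the bounds to general radial kernels. We determine the sharp exponent for the Gaussian kernel. We know of no earlier matching lower bound for the prediction error of herding.

**Known obstructions.** Ikeda et al. (2019) prove that only affine maps induce bounded composition operators on a class of RKHSs that includes the Gaussian one. Vayer and Gribonval (2023) show that no power of the Gaussian RKHS distance controls the Wasserstein distance. Pegoraro (2026) extends this to test classes of any finite smoothness. Karvonen and Oates (2026) analyze other failures of the Gaussian kernel.

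The first three of these works are the closest to our Theorem 2. They do not give the exponent for a particular transition. Nor do they bound the error of herding from below, because herding need not output the bad distributions.

**Borrowed tools.** The link between the order of an entire function and polynomial approximation goes back to Bernstein (see Varga, 1968). Lemma 1 adapts it to our setting. Lemma 3 is the last-iterate argument for subgradient descent of Zhang (2004) and Shamir and Zhang (2013), applied to herding.

## 3 Gaussian kernel means and entire functions

### 3.1 Kernel means

Let $k(x,y)=\exp(-|x-y|^2/2)$ on $\mathbb R^d$. Any fixed bandwidth reduces to this one by rescaling. Let $\mathcal H$ be the RKHS, with norm $\|\cdot\|$ and feature map $\varphi(x)=k(\cdot,x)$. We write $\nu(g)=\int g\,d\nu$, so the kernel mean of $P$ is $m_P=P(\varphi)$. The functions
$$e^{-|x|^2/2}\,x^\kappa/\sqrt{\kappa!},\qquad \kappa\in\mathbb N_0^d, \tag{1}$$
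form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006).

### 3.2 Order

The *order* $\rho$ of an entire function $G(z)=\sum_\kappa G_\kappa z^\kappa$ is the infimum of those $r>0$ for which $|G(z)|=O(e^{|z|^r})$. It satisfies (Ronkin, 1974)
$$\frac1\rho=\liminf_{|\kappa|\to\infty}\frac{\log(1/|G_\kappa|)}{|\kappa|\log|\kappa|}. \tag{2}$$
The exponential of a polynomial of degree $r$ has order $r$. Elements of $\mathcal H$ and of $\mathcal H\otimes\mathcal H$ have order at most 2.

## 4 Resampling and prediction

### 4.1 Notation and problem setup

Let $\mathcal X=[-a,a]^d$, and let $p(\cdot|x)$ be a distribution on $\mathbb R^d$ for each $x\in\mathcal X$. Put
$$\Phi(x)=\int\varphi(x')\,p(dx'|x),\qquad \theta(x,y)=\langle\Phi(x),\Phi(y)\rangle .$$
We always assume that $\Phi:\mathcal X\to\mathcal H$ is continuous. A posterior $P$ on $\mathcal X$ has predictive kernel mean $m_Q=P(\Phi)$.

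Let $\rho$ be the order of the entire extension of $\theta$ to $\mathbb C^{2d}$, with $\rho=\infty$ if there is no such extension.

### 4.2 Algorithm

The algorithm receives an input $\hat m\in\mathcal H$ and candidates $Z_1,\dots,Z_n\in\mathcal X$.

**1. Resampling step.** For $t=1,\dots,n$, choose
$$x_t\in\operatorname*{arg\,max}_{x\in\{Z_1,\dots,Z_n\}}S_t(x),\qquad S_t=t\,\hat m-\sum_{s<t}\varphi(x_s). \tag{3}$$
Ties are broken arbitrarily. This is the rule in Algorithms 2 and 4 of KNGF.

**2. Prediction step.** Draw $x_t'\sim p(\cdot|x_t)$ independently, and output $\check m_Q=\frac1n\sum_t\varphi(x'_t)$.

We call the input *ideal* if the candidates are i.i.d. from $P$ and $\hat m$ is either $m_P$ or $\frac1n\sum_i\varphi(Z_i)$. Statements about ideal input hold for each of these two choices.

## 5 Theoretical analysis

### 5.1 Error bound for the prediction step

**Theorem 1.** *Let $0<\lambda<\min(1,2/\rho)$. There is a constant $C$ such that all distributions $P,P'$ on $\mathcal X$ satisfy*
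$$\|P(\Phi)-P'(\Phi)\|\le C\|m_P-m_{P'}\|^\lambda. \tag{4}$$
*If the candidates are i.i.d. from a distribution $P_0$ with $dP/dP_0\le R$, then every input satisfies*
$$\mathbf E\|\check m_Q-m_Q\|\le C'\big(\mathbf E\|\hat m-m_P\|+n^{-1/2}\big)^\lambda ,$$
*where $C'$ depends only on $C$ and $R$. The input may depend on the candidates.*

For $\rho\le2$ this recovers the rate of KNGF up to an arbitrarily small loss in the exponent. For $\rho>2$ the exponent is multiplied by $2/\rho$.

### 5.2 Lower bound for arbitrary procedures

Let $U$ be the uniform distribution on $\mathcal X$.

**Theorem 2.** *Let $\rho>2$ and $\lambda>2/\rho$. For arbitrarily small $\epsilon>0$ there are distributions $P_\pm$ with polynomial densities $dP_\pm/dU\in[\frac12,\frac32]$ such that*
$$\|m_{P_\pm}-m_U\|\le\epsilon,\qquad \|P_+(\Phi)-P_-(\Phi)\|\ge\epsilon^\lambda .$$

The input $m_U$ is $\epsilon$-accurate for both posteriors. Any procedure given this input and candidates drawn from $U$ therefore has expected error at least $\epsilon^\lambda/2$ for one of them.

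### 5.3 Lower bound for herding with ideal input

In Theorem 2 an adversary chooses the input error. The next theorem needs no input error.

**Theorem 3.** *Suppose that $\Phi$ is $C^3$ and $\rho>2$, and let $\alpha>1/\rho$. There are an infinite set $\mathcal N\subset\mathbb N$ and distributions $P_n$ on $\mathcal X$ with $C^\infty$ densities such that, with ideal input for $P_n$,*
$$\Pr\big(\|\check m_Q-P_n(\Phi)\|\ge n^{-\alpha}\big)\to1\qquad(n\to\infty,\ n\in\mathcal N).$$

Define the *worst-case exponent* $\alpha^*$ as the supremum of those $\alpha\ge0$ for which ideal input gives $\sup_P\mathbf E\|\check m_Q-m_Q\|=O(n^{-\alpha})$.

**Corollary 1.** *Suppose that $\Phi$ is $C^3$. If $\rho>2$, or if some $p(\cdot|x)$ is not a point mass, then*
$$\alpha^*=\frac1{\max(2,\rho)} .$$

Theorem 1 gives "$\ge$", and Theorem 3 gives "$\le$" when $\rho>2$. When $\rho\le2$, take $P=\delta_x$ and apply the central limit theorem to the prediction step.

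**Role of resampling.** Propagating an i.i.d. sample without resampling gives mean squared error at most $1/n$ for every transition. With multinomial resampling the bound is $2/n$. The loss in Theorem 3 is thus caused by herding.

**Mechanism.** The posterior is concentrated near at most $\log n$ points, three of which form a tight triple $c-\eta,c,c+\eta$. Herding can choose $c$ only when the slope of the score at $c$ is small compared with its curvature. For the Gaussian kernel, the other points almost determine the score. We show that the curvature then grows too slowly, so $c$ receives only a fraction of its share of the particles.

This error could still be invisible to $\Phi$, or be cancelled by errors at the other points. To exclude both possibilities, we determine the direction of the whole error vector and place the points so that $\Phi$ detects it.

### 5.4 Transitions with additive noise

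**Theorem 4.** *Let $p(\cdot|x)$ be Gaussian with mean $f(x)$ and fixed covariance $\Sigma\succeq0$, where $f:\mathcal X\to\mathbb R^d$ is continuous and non-constant. Then $\rho=2r$ if $f$ is a polynomial map of degree $r$, and $\rho=\infty$ otherwise. With ideal input:*

1. *If $f$ is a polynomial of degree $r\ge2$, then $\sup_P\mathbf E\|\check m_Q-m_Q\|=n^{-1/(2r)+o(1)}$ as $n\to\infty$ through all integers.*
2. *If $f$ is $C^3$ and not a polynomial, then $\alpha^*=0$.*

The exponent does not depend on the amount of noise. The logistic map $1-2x^2$ has exponent $1/4$, and its $t$-fold iterate has exponent $2^{-t-1}$. The benchmark drift $x/2+25x/(1+x^2)$ of Gordon et al. (1993) is real analytic, yet its exponent is $0$.

## 6 Conclusions and future work

For a fixed Gaussian kernel and a $C^3$ transition on a cube, herding followed by prediction has a uniform polynomial rate exactly when $\theta$ is entire of finite order. It attains the Monte Carlo exponent exactly when that order is at most 2. The assumption of KNGF therefore cannot be relaxed to smoothness, or even to real analyticity.

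The results concern one resampling and prediction step, and they are worst-case. The posteriors in Theorem 3 depend on $n$, and their densities are not uniformly bounded. We do not treat the rate for a fixed regular posterior, bandwidths that shrink with $n$, or the additional error of Kernel Bayes' Rule.

## Appendix

Throughout, $\beta=1/\rho$. The letter $C$ denotes positive constants that may change from line to line and do not depend on degrees or sample sizes.

## A Order and polynomial approximation

Say that a family $(v_\kappa)$ *has decay $s$*, where $s>0$, if $\|v_\kappa\|\le C^{|\kappa|+1}|\kappa|^{-s|\kappa|}$. Products of power series preserve this property, because $i^ij^j\ge((i+j)/2)^{i+j}$. So do tail sums over degrees at least $|\kappa|$, even after each term of degree $m$ is multiplied by $C^m$.

Let $L_\kappa$ be the tensor Legendre polynomials on $\mathcal X$, normalized by $\sup|L_\kappa|=1$, and put $b_\kappa=U(L_\kappa\Phi)$. For a segment $I$, let $E_N(g;I)$ be the uniform distance on $I$ from $g$ to the polynomials of degree less than $N$.

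**Lemma 1.**

(a) *If $0<s<\beta$, then $\Phi$ is a power series whose coefficients have decay $s$.*

(b) *If $s>\beta$, then $\|b_\kappa\|>|\kappa|^{-s|\kappa|}$ for infinitely many $\kappa$.*

(c) *If $s>\beta$, then for infinitely many $N$ there are a unit vector $h\in\mathcal H$ and a segment $I\subset\mathcal X$ of length $2a$ with $E_N(\langle h,\Phi\rangle;I)>N^{-sN}$.*

*Proof.* Let $0<s<\beta$. By (2), the Taylor coefficients of $\theta$ have decay $s$. Only monomials of degree at least $2|\kappa|$ contribute to
$$\|b_\kappa\|^2=\iint\theta(x,y)L_\kappa(x)L_\kappa(y)\,dU(x)\,dU(y).$$
Hence $(b_\kappa)$ has decay $s$.

Conversely, suppose that $(b_\kappa)$ has decay $s$ for some $s>0$. The Legendre series then converges uniformly, and its sum is $\Phi$ by continuity. The polynomial $L_\kappa$ has degree $|\kappa|$ and coefficients bounded by $C^{|\kappa|}$. The series can therefore be rearranged into a power series with decay $s$. The coefficients of $\theta$ then have decay $s$ as well, so $\beta\ge s$. This proves (a) and (b).

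Suppose that (c) fails. Integrating first in the variable with the largest index $m=\max_i\kappa_i$ gives $\|b_\kappa\|\le m^{-sm}$ for large $m$. Thus $(b_\kappa)$ has decay $s/d$, and $\Phi$ is an everywhere convergent power series.

Now consider the functions $t\mapsto\langle h,\Phi(tu)\rangle$ on $[-a,a]$, with $\|h\|=|u|=1$. Their Legendre coefficients have decay $s$ uniformly in $h$ and $u$. By the rearrangement above, so do their Taylor coefficients. The homogeneous part of $\Phi$ of degree $j$ is therefore bounded on $\mathcal X$ by $C^{j+1}j^{-sj}$. Only the parts with $j\ge|\kappa|$ contribute to $b_\kappa$. So $(b_\kappa)$ has decay $s$, which contradicts $s>\beta$. ∎

## B Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Choose $s$ with $\lambda/2<s<\min(1/2,\beta)$. The coefficients of $e^{|x|^2/2}$ have decay $1/2$. By Lemma 1(a),
$$\Phi(x)=\sum_\kappa v_\kappa\, e^{-|x|^2/2}x^\kappa,$$
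where $(v_\kappa)$ has decay $s$. Put $\epsilon=\|m_P-m_{P'}\|$. By (1),
$$\big|(P-P')(e^{-|x|^2/2}x^\kappa)\big|\le\min\big(\epsilon\sqrt{\kappa!},\,2a^{|\kappa|}\big)\le C^{|\kappa|+1}\epsilon^\lambda|\kappa|^{\lambda|\kappa|/2}.$$
Multiplying by $\|v_\kappa\|$ and summing gives (4).

Let $w_i=(dP/dP_0)(Z_i)$ and $\bar w=\frac1n\sum w_i$. Let $P^\circ$ be the distribution on the candidates with masses proportional to $w_i$, chosen arbitrarily if $\bar w=0$. Then
$$\|m_{P^\circ}-m_P\|\le|1-\bar w|+\Big\|\frac1n\sum_iw_i\varphi(Z_i)-m_P\Big\|,$$
and the right side has expectation at most $2\sqrt{R/n}$.

Put $W_t=S_t-\varphi(x_t)$, $W_0=0$ and $\Delta=\|\hat m-m_{P^\circ}\|$. The point $x_t$ minimizes $\|S_t-\varphi(x)\|$ over the candidates. Averaging over $x\sim P^\circ$ gives $\|W_t\|^2\le(\|W_{t-1}\|+\Delta)^2+1$. By induction, $\|W_t\|\le t\Delta+\sqrt t$. Hence $\mu=\frac1n\sum_t\delta_{x_t}$ satisfies
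$$\mathbf E\|m_\mu-m_P\|\le2\,\mathbf E\|\hat m-m_P\|+(2\sqrt R+1)n^{-1/2}.$$
Conclude with (4), Jensen's inequality and $\mathbf E\|\check m_Q-\mu(\Phi)\|^2\le1/n$. ∎

*Proof of Theorem 2.* Choose $s\in(\beta,\lambda/2)$, take $\kappa$ from Lemma 1(b), and put $j=|\kappa|\ge1$. Let $dP_\pm=(1\pm L_\kappa/2)\,dU$. Then $\|P_+(\Phi)-P_-(\Phi)\|=\|b_\kappa\|>j^{-sj}$.

By Taylor's theorem for $e^{-t}$, the kernel $k$ is within $\epsilon^2:=(2da^2)^j/j!$ on $\mathcal X^2$ of a polynomial of degree less than $2j$. Such a polynomial is orthogonal to $L_\kappa\otimes L_\kappa$, so $\|m_{P_\pm}-m_U\|\le\epsilon$. Finally, $\epsilon^\lambda\le j^{-sj}$ for large $j$. ∎

## C Proof of Theorem 3

We first prove a deterministic statement.

**Proposition 1.** *Let $\Phi$ be $C^3$, $\beta<1/2$ and $0<\delta\le1/40$. For infinitely many $n$ there is a distribution $P$ on at most $\log n$ points of $\mathcal X$, each of mass at least $1/(3\log n)$, with the following property. Let $\hat P$ be any distribution on these points with $\|\hat P-P\|_1\le n^{-1/3}$. Then every run of (3) with input $m_{\hat P}$ and these points as candidates satisfies*
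$$\Big\|\hat P(\Phi)-\frac1n\sum_{t=1}^n\Phi(x_t)\Big\|\ge n^{-\beta-9\delta}.$$

### C.1 Parameters and divided differences

Put $\varepsilon=\delta(1/2-\beta)/3$. Let $N\to\infty$ through the values given by Lemma 1(c) with $s=\beta+\varepsilon$. Let $I$ and $g=\langle h,\Phi\rangle|_I$ be as in that lemma. The $C^3$ norm of $g$ is bounded independently of $N$.

All points will lie on $I$, which we identify with $[-a,a]$. The kernel restricts to the one-dimensional Gaussian kernel on $I$, and (3) depends only on kernel values. In Sections C.1–C.7 we may therefore take $\mathcal H$ and $\varphi$ to be one-dimensional. Set
$$K=\Big\lceil\frac N{2+2\delta}\Big\rceil,\qquad M=2K,\qquad J=N+1-M,\qquad\Lambda=M!,$$
$$\eta=\Lambda^{-4\delta},\qquad \Xi=\Lambda^{1/2-\beta+\varepsilon}.$$
Let $n$ be any integer with $n=\Lambda^{1+11\delta+o(1)}$. For large $N$ we have $1\le J\le K$ and $M+1\le\log n$. Both $N!$ and $N^N$ equal $\Lambda^{1+\delta+o(1)}$.

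Write $A\lesssim A'$, or $A'\gtrsim A$, if $A\le\Lambda^{o(1)}A'$. The $o(1)$ is uniform in all indices, in $\hat P$ and in the run. In particular, $C^M\lesssim1$ and $\log n\lesssim 1$.

We use standard facts about divided differences $[z_0,\dots,z_j]$, with repeated nodes allowed (de Boor, 2005). Put $\omega_j(x)=\prod_{i<j}(x-z_i)$. Newton's formula says that a function $v$ agrees with $\sum_j([z_0,\dots,z_j]v)\,\omega_j$ at the nodes, with multiplicity. Also, $[z_0,\dots,z_j]v$ is an average of $v^{(j)}/j!$ when $v$ is $C^j$.

**Lemma 2.** *For $z_0,\dots,z_M\in I$, put $e_j=\sqrt{j!}\,[z_0,\dots,z_j]\varphi$. Then $\|e_j\|\le2^{j/2}$, and $\max_j|\xi_j|\le C^M\|\sum_j\xi_je_j\|$ for all real $\xi_j$. Hence the Gram matrix of any subfamily, and its inverse, have norm $\lesssim1$.*

*Proof.* The first bound follows from $\|\varphi^{(j)}(x)\|^2=(2j-1)!!\le2^jj!$. For the second, let $G(x)=e^{x^2/2}$ and
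$$h_j=\frac1G\sum_{i=j}^M\big([z_j,\dots,z_i]G\big)\,\omega_i .$$
The sum is $\omega_j$ times the Hermite interpolant of $G$ at $z_j,\dots,z_M$. So $h_j$ agrees with $\omega_j$ at all nodes, with multiplicity. It follows that $\langle h_j,e_i\rangle=\sqrt{j!}$ if $i=j$, and $0$ otherwise.

Cauchy's estimate gives $|[z_j,\dots,z_i]G|\le C^M/\sqrt{(i-j)!}$. By (1), $\|\omega_i/G\|\le(1+a)^i\sqrt{i!}$. Since $i!/(i-j)!\le2^ij!$, we obtain $\|h_j\|\le C^M\sqrt{j!}$. Now pair $\sum_i\xi_ie_i$ with $h_j$. ∎

### C.2 Choice of the sites

We first find sites $y_1<\dots<y_K$ in $I$, with gaps at least $a/N$, such that
$$|[B,y_1,\dots,y_J]g|\gtrsim\Lambda^{-(1+\delta)(\beta+\varepsilon)},\qquad B=(y_1,y_1,\dots,y_K,y_K). \tag{5}$$

Let $\tau$ be the maximum modulus of a divided difference of $g$ at $N+1$ points of $I$ with gaps at least $a/N$. Let $\pi$ interpolate $g$ on the grid of $N+1$ points with spacing $2a/N$.

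For $x\in I$, delete the grid point nearest to $x$, and let $\pi_x$ interpolate $g$ at the remaining $N$ points. Newton's formula bounds both $|g(x)-\pi_x(x)|$ and $|\pi(x)-\pi_x(x)|$ by $(2a)^N\tau$. The coefficient of $x^N$ in $\pi$ has modulus at most $\tau$. Hence $E_N(g;I)\le3(2a)^N\tau$, and so $\tau\gtrsim\Lambda^{-(1+\delta)(\beta+\varepsilon)}$.

Split a maximizing set, from left to right, into $J$ triples and $K-J$ pairs. Given one group, apply the mean value theorem for divided differences to $x\mapsto[\text{other nodes},x]g$. This replaces the group by a repeated point of its convex hull without changing the value. Doing so for each group gives (5).

Call a list of at most $M+2$ points of $I$ *admissible* if every point is within $\sqrt\eta$ of a site and at most four are near any one site. Points near $y_i$ and $y_l$, with $i\ne l$, are at distance at least $|i-l|a/(2N)$. Since $K!/N^K\ge C^{-M}$, every $x$ within $\sqrt\eta$ of a site satisfies
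$$C^{-M}\le\prod_z|x-z|\le C^M. \tag{6}$$
Here $z$ runs over the points of an admissible list that lie near the other sites.

Every admissible list also satisfies
$$\sqrt{j!}\,|[z_0,\dots,z_j]g|\lesssim\Xi. \tag{7}$$
If $\beta>0$, choose a positive $s\in(\beta-\varepsilon,\beta)$. Lemma 1(a) gives $|g^{(j)}|/j!\le C^{j+1}j^{-sj}$ on $I$, which implies (7).

If $\beta=0$, split the list into its groups $A$, one for each site, and use
$$[z_0,\dots,z_j]g=\sum_A[A]\Big(g\big/\prod_{z\notin A}(\cdot-z)\Big).$$
Each term is bounded using at most three derivatives. By (6) and the $C^3$ bound on $g$, the sum is $\lesssim1$. This again implies (7).

### C.3 Choice of the atoms

For nodes $z_0,\dots,z_M$, let $\Gamma$ be the Gram matrix of $e_1,\dots,e_M$. Put
$$g_j=\sqrt{j!}\,[z_0,\dots,z_j]g,\qquad \gamma=\Gamma^{-1}(g_1,\dots,g_M)^\top .$$
By Newton's formula, $\sum_{j\ge1}\gamma_je_j$ interpolates $g$ at the nodes up to an additive constant.

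We claim that there are distinct nodes with the following properties.

- The last three are $z_{M-2}=c$, $z_{M-1}=c+\eta$ and $z_M=c-\eta$, all within $2\eta$ of one site.
- The others form $K-1$ pairs. Each pair consists of one of the remaining sites and a point at distance $\sqrt\eta$ from it.
- The coefficients satisfy
$$\max_j|\gamma_j|\lesssim\Xi,\qquad|\gamma_M|\gtrsim\Xi\Lambda^{-\delta/2}. \tag{8}$$

The first bound in (8) holds for every admissible list of $M+1$ nodes, by (7) and Lemma 2. For the second we begin with repeated nodes.

For any ordering of $B$, the vectors $e_1,\dots,e_{M-1}$ span the same space, namely the span of all $\varphi(y_l)-\varphi(y_1)$ and $\varphi'(y_l)$. Let $v_B$ be the element of this space that interpolates $g$ on $B$ up to a constant. By (7) and Lemma 2, $\|v_B\|\lesssim\Xi$. The first bound of Lemma 2, at order $N$, gives
$$|[B,y_1,\dots,y_J]v_B|\lesssim\Xi\Lambda^{-(1+\delta)/2}.$$
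The lower bound in (5) exceeds this by the factor $\Lambda^{(1-\delta)\varepsilon}$. So (5) also holds with $g-v_B$ in place of $g$. Moreover,
$$[B,y_1,\dots,y_J](g-v_B)=\sum_{i\le J}\frac{[B,y_i](g-v_B)}{\prod_{l\le J,\,l\ne i}(y_i-y_l)} .$$
By (6), some $i$ satisfies $|[B,y_i](g-v_B)|\gtrsim\Xi\Lambda^{-(1+\delta)/2}$.

Order the list $(B,y_i)$ so that the three copies of $y_i$ come last, and let $\gamma^0$ be its coefficient vector. Let $e_M^\perp$ be the component of $e_M$ orthogonal to $e_1,\dots,e_{M-1}$. The interpolant for this list is $v_B+\gamma_M^0e_M^\perp$. Thus
$$\gamma_M^0\|e_M^\perp\|^2=\sqrt\Lambda\,[B,y_i](g-v_B),$$
and $|\gamma_M^0|\gtrsim\Xi\Lambda^{-\delta/2}$.

Now separate the repeated nodes into the required pattern, moving them toward the interior of $I$. Move one node at a time and use $[\dots,z']-[\dots,z]=(z'-z)[\dots,z,z']$. All the lists that occur are admissible. By (7) and Lemma 2, each $g_j$ changes by $\lesssim\sqrt\eta\,\Xi$ and each $e_j$ by $\lesssim\sqrt\eta$ in norm. Both inverse Gram matrices have norm $\lesssim1$, so $|\gamma-\gamma^0|\lesssim\Xi\Lambda^{-2\delta}$. This proves (8).

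From now on these $M+1$ distinct nodes are fixed. We call them *atoms*.

### C.4 Choice of the masses

Let $\psi$ be the component of $e_{M-1}$ orthogonal to $e_1,\dots,e_{M-2}$. By Lemma 2, $\|\psi\|=\Lambda^{o(1)}$. Also, $e_{M-1}-\psi$ is a combination of $e_1,\dots,e_{M-2}$ with coefficients of modulus $\lesssim1$.

The divided differences $[z_0,\dots,z_j]\psi$ vanish for $1\le j\le M-2$, so $\psi$ is constant on $z_0,\dots,z_{M-2}$. For $j=M-1$ the divided difference is $\|\psi\|^2/\sqrt{(M-1)!}$, and for $j=M$ its modulus is $\lesssim\Lambda^{-1/2}$. We also have
$$\omega_{M-1}(c\pm\eta)=\pm\eta\,\omega_{M-2}(c\pm\eta),\qquad\omega_M(c-\eta)=2\eta^2\omega_{M-2}(c-\eta). \tag{9}$$
The numbers $\omega_{M-2}(c\pm\eta)$ are positive, because their factors come in pairs of equal sign. By (6) they equal $\Lambda^{o(1)}$, and their ratio tends to 1. Newton's formula now shows that
$$r_+=\psi(c+\eta)-\psi(c),\qquad r_-=\psi(c)-\psi(c-\eta)$$
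are positive and equal to $\eta\Lambda^{-1/2+o(1)}$, and that $r_+/r_-\to1$.

Let $P^*$ give mass $1/(M+1)$ to each of $z_0,\dots,z_{M-2}$. Divide the rest into masses $p_\pm$ at $c\pm\eta$ with $p_+r_+=p_-r_-$. For $w\in[0,1]$ put
$$P=\tfrac12P^*+\tfrac12\big((1-w)\delta_c+w\delta_{z_0}\big).$$
For every $w$, all masses are at least $1/(3M)$ and
$$P(\psi)=\psi(c). \tag{10}$$

Let $\chi=[c,c+\eta]\varphi\in\mathcal H$. As a function, it satisfies $|\chi|\le1$, $|\chi(c)|\le\eta$ and $|\chi(z_0)|\ge1/(CN)$. So $P(\chi)$ sweeps an interval of length at least $1/(CN)$ as $w$ varies. There are at most $2^{17M+1}$ multisets of at most $16M$ atoms. We can therefore fix $w$ so that
$$\Big|P(\chi)-\frac1T\sum_{s=1}^T\chi(z_{i_s})\Big|\ge C^{-M}\quad\text{for all }1\le T\le16M\text{ and all }i_1,\dots,i_T. \tag{11}$$

This defines $P$. For large $N$, every $\hat P$ in Proposition 1 has masses at least $1/(4M)$ and satisfies (11) with a larger $C$.

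### C.5 The scores stay close together

Fix $\hat P$ and a run. Put $m=m_{\hat P}$ and
$$D_t=t\hat P-\sum_{s\le t}\delta_{x_s},\qquad W_t=D_t(\varphi)=S_{t+1}-m,\qquad d_j(t)=[z_0,\dots,z_j]W_t .$$
Note that $\langle W_t,e_j\rangle=\sqrt{j!}\,d_j(t)$.

**Lemma 3.** *The gap $G_t=S_t(x_t)-\hat P(S_t)$ satisfies $G_T\le3+\log T$ for all $T\ge1$.*

*Proof.* We have $S_{t+1}=S_t+m-\varphi(x_t)$ and $\|m-\varphi(x_t)\|^2\le2$. Since $x_s$ maximizes $S_s$, we also have $\langle S_s,\varphi(x_t)-m\rangle\le G_s$. Hence
$$\|S_{t+1}-S_s\|^2\le\|S_t-S_s\|^2-2(G_t-G_s)+2 .$$
Let $\bar G_i$ be the average of $G_{T-i+1},\dots,G_T$. Take $s=T-i$ and sum over $s\le t\le T$. This gives $\bar G_{i+1}\le G_{T-i}+1$. Therefore
$$i\bar G_i=(i+1)\bar G_{i+1}-G_{T-i}\le i\bar G_{i+1}+1 .$$
Summing $\|S_{t+1}\|^2\le\|S_t\|^2-2G_t+2$ gives $\bar G_T\le3/2$. So $G_T=\bar G_1\le3/2+\sum_{i<T}1/i$. ∎

The oscillation of $S_t$ over the atoms is at most $4MG_t$. Thus $W_t$ has oscillation $\lesssim1$ over the atoms for $t\le n$. Divided differences of positive order annihilate constants. By (6), the coefficients of $[z_0,\dots,z_j]$ have modulus $\lesssim\eta^{-1/2}$ when $j\le M-2$. Hence
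$$|d_j(t)|\lesssim\eta^{-1/2}\qquad(1\le j\le M-2,\ t\le n). \tag{12}$$

### C.6 Slope and curvature at the triple

Put $u_t=\langle W_t,\psi\rangle/\sqrt{(M-1)!}$. By (12),
$$|d_{M-1}(t)-u_t|\lesssim\eta^{-1/2}. \tag{13}$$

The measure $D_t$ has total mass zero and is supported on the atoms. There are therefore coefficients $\xi_j=\xi_j(t)$ with
$$D_t=\sum_{j=1}^M\xi_j\sqrt{j!}\,[z_0,\dots,z_j],\qquad W_t=\sum_{j=1}^M\xi_je_j. \tag{14}$$
Apply the first identity to $\omega_M$, which vanishes at every atom except $z_M$. By (9),
$$|\xi_M|\lesssim n\eta^2/\sqrt\Lambda\lesssim\sqrt\Lambda\,\eta^{-3/4}.$$
The other coefficients solve the Gram system of $e_1,\dots,e_{M-1}$ with right sides $\sqrt{j!}\,d_j(t)-\xi_M\langle e_M,e_j\rangle$. By Lemma 2, (12) and (13), every $|\xi_j|$ is $\lesssim\sqrt\Lambda(\eta^{-3/4}+|u_t|)$. Consequently
$$|d_M(t)|\lesssim\eta^{-3/4}+|u_t|. \tag{15}$$

Define the slopes $\sigma_t^\pm=[c,c\pm\eta]S_t$. Expand $W_t$ on the atoms by Newton's formula. We have $[c,c+\eta]\omega_{M-1}=\omega_{M-2}(c+\eta)$ and $[c,c+\eta]\omega_M=0$. The first two derivatives of $m$ and of every $\omega_j$ are $\lesssim1$ in modulus on $I$. So (12), (13) and (15) give
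$$|\sigma_{t+1}^+-\omega_{M-2}(c+\eta)\,u_t|\lesssim\eta^{-1/2}, \tag{16}$$
$$|\sigma_{t+1}^+-\sigma_{t+1}^-|=2\eta\,|[c-\eta,c,c+\eta]S_{t+1}|\lesssim\eta^{1/4}+\eta|u_t|. \tag{17}$$

It follows that there is a threshold $0<u_*\lesssim\eta^{-1/2}$ such that both slopes $\sigma^\pm_{t+1}$ have the sign of $u_t$ whenever $|u_t|>u_*$. In particular,
$$u_t>u_*\ \Rightarrow\ x_{t+1}\ne c-\eta,\qquad u_t<-u_*\ \Rightarrow\ x_{t+1}\ne c+\eta. \tag{18}$$

By (10),
$$u_{t+1}-u_t=\frac{\psi(c)-\psi(x_{t+1})}{\sqrt{(M-1)!}}+\frac{(\hat P-P)(\psi)}{\sqrt{(M-1)!}} .$$
The first term is $o(1)$. It is positive only when $x_{t+1}=c-\eta$, and negative only when $x_{t+1}=c+\eta$. By (18) it cannot push $u_t$ outward once $|u_t|>u_*$. The moduli of the second term sum over $n$ steps to $\lesssim n^{2/3}\eta/\Lambda$. This tends to zero because $\delta\le1/40$.

Since $u_0=0$, we conclude that $|u_t|\le u_*+1$ for all $t\le n$. Substituting into (13) and (17) gives
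$$|d_{M-1}(t)|\lesssim\eta^{-1/2},\qquad|\sigma_t^+-\sigma_t^-|\lesssim\eta^{1/4}\qquad(1\le t\le n). \tag{19}$$

### C.7 The middle atom is undersampled

If $x_t=c$, then $\sigma_t^+\le0\le\sigma_t^-$. By (19), this forces $|\sigma_t^+|\lesssim\eta^{1/4}=\Lambda^{-\delta}$. On the other hand, for $0<t'-t\le16M$, condition (11) gives
$$|\sigma_{t'}^+-\sigma_t^+|=\Big|\sum_{s=t}^{t'-1}\big(\hat P(\chi)-\chi(x_s)\big)\Big|\ge C^{-M}.$$
For large $N$, two choices of $c$ are therefore more than $16M$ steps apart. Hence
$$D_n(\{c\})\ge\frac n{4M}-\frac n{16M}-1\gtrsim n .$$

By (6), the coefficient of the atom $c$ in any $[z_0,\dots,z_j]$ has modulus $\lesssim\eta^{-2}$. Thus (14) and Lemma 2 give
$$D_n(\{c\})\lesssim\eta^{-2}\sqrt\Lambda\max_j|\xi_j(n)|\lesssim\eta^{-2}\Lambda\max_{1\le j\le M}|d_j(n)|.$$
So the last maximum is $\gtrsim n\eta^2/\Lambda=\Lambda^{3\delta+o(1)}$. By (12) and (19), only $j=M$ can attain it. We have shown
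$$|d_M(n)|\gtrsim\Lambda^{3\delta},\qquad|d_j(n)|\lesssim\Lambda^{2\delta}\quad(1\le j<M).$$

On the atoms, $g$ and $\sum_j\gamma_je_j$ differ by a constant. Therefore
$$D_n(g)=\sum_{j=1}^M\gamma_j\sqrt{j!}\,d_j(n).$$
By (8), the last term has modulus $\gtrsim\Xi\Lambda^{1/2+5\delta/2}$, while the other terms together have modulus $\lesssim\Xi\Lambda^{1/2+2\delta}$. For large $N$ it follows that
$$|D_n(g)|/n\ge\Lambda^{-\beta-9\delta}\ge n^{-\beta-9\delta}.$$
Since $g=\langle h,\Phi\rangle$ with $\|h\|=1$, this proves Proposition 1. ∎

### C.8 From atoms to smooth densities

Choose $\delta\le1/40$ with $\beta+9\delta<\min(\alpha,1/2)$, and take $n$ and $P$ from Proposition 1. Define $P_n$ by replacing each atom with a $C^\infty$ density supported in $\mathcal X$ within distance $\zeta$ of it. Here $\zeta\le1/n$ is small enough that these supports are disjoint. It will be decreased further below.

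Round each candidate to its atom. The empirical distribution of the rounded candidates has expected $\ell_1$ distance at most $\sqrt{\log n/n}$ from $P$. With probability tending to one, this distance is at most $n^{-1/3}$, and then every atom occurs. Let $\hat P$ be this empirical distribution if the input is empirical, and let $\hat P=P$ if the input is exact.

The kernel is 1-Lipschitz in each argument. So the score of a candidate differs by at most $4n\zeta$ from the score of its atom, computed from $\hat P$ and the rounded history. For fixed $n$, only finitely many values of these atomic scores can occur. Choose $\zeta$ so that $8n\zeta$ is smaller than every nonzero difference between them. The rounded run is then a valid run for $\hat P$ under some tie-breaking, and Proposition 1 applies to it.

Since $\Phi$ is Lipschitz, rounding changes $\frac1n\sum_t\Phi(x_t)$ and $P_n(\Phi)$ by $O(1/n)$. Both $\hat P(\Phi)-P(\Phi)$ and the sampling error of the prediction step have mean squared norm at most $1/n$. All these errors are $o_p(n^{-\beta-9\delta})$, and Theorem 3 follows. ∎

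## D Proof of Theorem 4

Put $F=(I_d+2\Sigma)^{-1/2}f$. A Gaussian integral gives
$$\theta(x,y)=\det(I_d+2\Sigma)^{-1/2}\exp\big(-|F(x)-F(y)|^2/2\big).$$
So $\Phi$ equals $\varphi\circ F$ up to a constant factor and a linear isometry of the closed spans. In particular, $\Phi$ is $C^3$ if $f$ is. Also, for $h\in\mathcal H$ we can write $h\circ F=\langle h',\Phi\rangle$ with $\|h'\|\le C\|h\|$.

**The order.** If $f$ has degree $r$, then $|F(x)-F(y)|^2$ has degree exactly $2r$, so $\rho=2r$.

Conversely, let $\rho<\infty$. Fix a coordinate $F_l$ and a segment of $\mathcal X$ parallel to an axis. For $j\in\mathbb Z$, the function $A_j=\exp(-|F|^2/2+jF_l)$ has the form $h\circ F$ with $h\in\mathcal H$. By Lemma 1(a) and (2), its restriction to the segment extends to an entire function of order at most $\rho$.

For every $j\ge1$ we have $A_{\pm1}^j=A_{\pm j}A_0^{j-1}$. At a zero of $A_0$ of multiplicity $\mu$, the functions $A_{\pm1}$ therefore vanish to order at least $(1-1/j)\mu$ for every $j$, and hence to order at least $\mu$. So the quotients $A_{\pm1}/A_0$ are entire, and their product is 1.

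An entire quotient of two functions of order at most $\rho$ has order at most $\rho$. By Hadamard's factorization theorem, the zero-free function $A_1/A_0$ is the exponential of a polynomial of degree at most $\rho$. On the segment it equals $e^{F_l}$. By continuity, $F_l$ is a polynomial of degree at most $\rho$ on every such segment. Tensor product interpolation now shows that $F_l$ is a polynomial on $\mathcal X$.

This proves the formula for $\rho$. Part 2 follows from Theorem 3.

**All sample sizes.** The upper bound in part 1 is Theorem 1. For the lower bound, it suffices to show that the conclusion of Lemma 1(c) holds for all large $N$. Indeed, the ratio of consecutive values of $\log\Lambda$ then tends to 1. Every large $n$ is thus of the form $\Lambda^{1+11\delta+o(1)}$ required in Appendix C.

Choose a segment $I$ of length $2a$, centered at the origin, on which some $F_l$ has degree exactly $r$. Let $j=\lceil N/r\rceil$ and
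$$h(v)=v_l^j\,e^{-|v|^2/2}\sum_{i<j}\frac{(|v|^2/2)^i}{i!}.$$
Expanding in the basis (1) gives $\|h\|\le C^j\sqrt{j!}$. On the compact set $F(\mathcal X)$ we have $|h(v)-v_l^j|\le C^j/j!$.

On $I$, the polynomial $F_l^j$ has degree $rj\ge N$ and a leading coefficient of modulus at least $C^{-j}$. By Chebyshev's theorem, a monic polynomial of degree $m\ge1$ has uniform norm at least $2(a/2)^m$ on $[-a,a]$. Hence $E_N(F_l^j;I)\ge C^{-N}$. For every $s>1/(2r)$ and all large $N$, it follows that
$$\frac{E_N(\langle h',\Phi\rangle;I)}{\|h'\|}\ge\frac{C^{-N}}{\sqrt{j!}}>N^{-sN}. \qquad ∎$$
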